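\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Per-Axis Adaptive Sliding Mode Control: Disturbance-Independent Accuracy with Proportional Gains Exactly for P-Matrices}
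\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much coupling an adaptive sliding mode controller can tolerate when each input opposes its own sliding variable and sees no other. We study $\dot\bs=\B\bu+\bd$ in continuous time, with unsaturated inputs and a disturbance of unknown bound. We require an error bound that is independent of the disturbance, and inputs that grow at most linearly with it. For constant $\B$, in any dimension, some per-axis law meets both requirements if and only if $\B$ is a P-matrix, meaning that all its principal minors are positive. One barrier law serves every such matrix, with any tuning and without knowing $\B$. The least possible growth factor is the largest row-sum norm of the inverse of a principal submatrix, and an idealized limit of the barrier law attains it. Sufficiency extends to uniformly continuous time- and state-dependent matrices in a compact set of P-matrices. In the time-dependent case, a smooth $\cosh$ gain tolerates bounded measurement noise and gives a global error bound that is logarithmic in the disturbance. No fixed relay, linear or power law stabilizes all P-matrices. For a quadrotor with diagonal inertia and torque maps, per-axis attitude control in Euler angles remains valid on every compact range of roll and pitch below $90^\circ$.
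\end{abstract}

\section{Introduction}
\subsection{Motivation}
Sliding mode control (SMC) of a quadrotor is usually implemented axis by axis. Each channel has a sliding variable $s_i$, an input $u_i=-K_i\tanh(s_i/\phi_i)$, and often a rule that adapts $K_i$ from $s_i$. The vehicle does not share this structure. Products of inertia, mixer errors and the small-angle approximation all couple the channels.

Yazdanshenas and Faieghi \cite{source} point to two weaknesses of existing designs. Adaptive gains tend to overgrow, and controllers derived from the small-angle model can fail. Their Euler-angle benchmark was unstable in a test of amplitude $0.5$ rad under every tuning they tried. They propose a quaternion controller whose per-axis gains rise and fall, and they use randomized flight trials to separate the effect of the design from that of the tuning.

The two weaknesses interact. An error in the input matrix is not a bounded disturbance, since its effect grows with the gains. A rising gain in one channel disturbs the others, which raise their gains in turn. This leads to a question that trials cannot settle: \textit{for which model errors can per-axis adaptation guarantee accuracy without gain overgrowth?}

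\subsection{Contributions}
We answer this question for the continuous-time, unsaturated sliding dynamics
\begin{equation}\label{eq:plant}
\dot\bs=\B\bu+\bd,\qquad \bs,\bu,\bd\in\mathbb R^m .
\end{equation}
Accuracy means one bound on $\bs$ for all times and all bounded disturbances. Absence of overgrowth means $\|\bu\|_\infty\le C_0+C\|\bd\|_\infty$.
\begin{enumerate}[label=\roman*.]
\item For constant $\B$, both are achievable if and only if $\B$ is a P-matrix. Necessity covers per-axis laws with arbitrary memory, even those designed with knowledge of $\B$. The best factor $C$, allowing an idealized set-valued law, is given by an explicit formula (Theorem~\ref{th:exact}).
\item The scalar barrier gain, copied to each axis, works for every P-matrix and every tuning. The matrix may vary uniformly continuously with time and state in a compact set of P-matrices. The gain bound depends only on the recent disturbance (Theorem~\ref{th:barrier}).
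\item If the matrix depends on time only, the gain $K_i=k\cosh(s_i/\phi)$ gives an error bound from every initial state under bounded noise. This bound is logarithmic in the disturbance (Theorem~\ref{th:smooth}).
\item For attitude tracking, we obtain a quaternion controller for unknown inertia that works from every initial state, and an explicit envelope for Euler-angle control (Theorem~\ref{th:att}).
\end{enumerate}
Our accuracy requirement is stronger than the ultimate boundedness sought in \cite{source}. The necessity statement concerns this stronger requirement.

\section{Related Work}
\subsection{SMC with fixed gains}
Componentwise switching is stable when $\B$ is diagonally stable, that is, when $\mathbf P\B+\B^\top\mathbf P\succ0$ for a positive diagonal $\mathbf P$ \cite{hsu}. The exact conditions in \cite{hsu} cover two channels, and recent robust designs still use diagonal Lyapunov functions \cite{coutinho}. A hierarchy of widely separated gains handles positive leading principal minors \cite{fisher,utkin}, but the required separation depends on $\B$.

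\subsection{Adaptive gains and prescribed accuracy}
Gains that rise and fall by integrating a function of $|s_i|$ appear in \cite{plestan,source}. Their rate is bounded while the error is bounded, so a sufficiently large gust defeats any fixed error bound. Funnel control \cite{irs}, prescribed performance control \cite{ppc} and barrier adaptive SMC \cite{obeid} enforce such a bound by making the gain singular at its edge. Our law \eqref{eq:barrier} uses the gain of \cite{irs,obeid}. Shrinking the bound to zero is studied in \cite{leetrenn}, and exponentially growing reaching laws in \cite{predefined}.

The standard multivariable hypothesis in this literature is that the input matrix has a definite symmetric part \cite{ppc,bir}. Per-channel adaptation of linear gains has been established for H-matrices with positive diagonal \cite{sun}. Positive definite matrices and these H-matrices are diagonally stable. P-matrices form a strictly larger class for $m\ge3$ and may have eigenvalues in the left half-plane. Model reference adaptation needs only the signs of the leading minors \cite{costa}, but it shares signals between channels. To our knowledge, no necessary and sufficient condition has been given for the per-axis problem studied here.

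\subsection{Principal minors in other settings}
Signs of principal minors give necessary conditions for the integrity of decentralized integral control \cite{campo}. Closer to our proofs is the theory of obliquely reflected processes, where existence is governed by the completely-$\mathcal S$ condition \cite{bernard,taylor,dai}. The same condition governs boundedness in Lotka--Volterra systems \cite[Sec.~15.2]{hofbauer}. We borrow from these works the idea of attaching a linear functional to each face of the domain. Our ideal law \eqref{eq:wall} is a reflection problem in a cube, and constants like \eqref{eq:kappa} occur in perturbation bounds for complementarity problems \cite{chen}. The new steps are the gain estimates for the feedback laws and the lower bound over all per-axis laws.

\section{Preliminaries}
\subsection{Notations}
We write $|\bx|=\max_i|x_i|$, and $|\B|$ for the induced norm, which is the largest absolute row sum. Other vector norms carry a subscript. For a measurable signal, $\|\bd\|_\infty$ is the essential supremum of $|\bd(t)|$. For a nonempty index set $S$, $\bx_S$ is the subvector and $\B_S$ is the principal submatrix. Solutions are absolutely continuous, and relations involving derivatives or inputs hold almost everywhere. We set $\sgn(0)=0$.

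\subsection{Quadrotor attitude dynamics}
The angular velocity obeys
\begin{equation}\label{eq:body}
\dot\om=\J^{-1}(-\om\times\J\om+\M\bu)+\bd_\alpha .
\end{equation}
Here $\J=\J^\top\succ0$ is the inertia, and the constant matrix $\M$ maps the three commands to the torque actually produced. The roll, pitch and yaw angles $\et=[\varphi,\theta,\psi]^\top$, with $|\theta|<\pi/2$, satisfy $\dot\et=\bH\om$, where
\begin{equation}\label{eq:H}
\bH=\begin{bmatrix}
1&\sin\varphi\tan\theta&\cos\varphi\tan\theta\\
0&\cos\varphi&-\sin\varphi\\
0&\sin\varphi\sec\theta&\cos\varphi\sec\theta
\end{bmatrix}.
\end{equation}
A sliding variable built on $\om$ leads to \eqref{eq:plant} with $\B=\J^{-1}\M$. One built on $\dot\et$ leads to $\B=\bH\J^{-1}\M$. Small-angle designs such as \cite{xu} pair each angle with one torque, as if $\bH$ were the identity.

\subsection{P-matrices}
A real square matrix $\B$ is a \emph{P-matrix} if $\det\B_S>0$ for every $S$. The class is preserved by transposition, by passing to principal submatrices, by positive diagonal scaling on either side, and by conjugation with a diagonal matrix of signs. For a P-matrix, put
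\begin{equation}\label{eq:kappa}
\kappa(\B)=\max_S\big|(\B_S)^{-1}\big| .
\end{equation}

\begin{lemma}[\cite{fiedler}, {\cite[Sec.~3.3]{cottle}}]\label{le:P}
(a) $\mathbf A$ is a P-matrix if and only if every $\bw\ne\mathbf0$ has an index $i$ with $w_i(\mathbf A\bw)_i>0$. (b) If $\mathbf A$ is a P-matrix, there is a vector $\bw$ such that all entries of $\bw$ and of $\mathbf A\bw$ are positive.
\end{lemma}

\section{Problem Statement}
To cover arbitrary adaptation rules, we describe each channel by the signals that it can produce, starting on the sliding surface.

\begin{definition}[Per-axis law]\label{de:law}
A per-axis law consists of nonempty sets $\mathcal C_1,\dots,\mathcal C_m$. Each element of $\mathcal C_i$ is a pair $(s_i,u_i)$ on $[0,\infty)$, with $s_i$ locally Lipschitz, $s_i(0)=0$, $u_i$ measurable and locally bounded, and
\begin{equation}\label{eq:sign}
u_i(t)\ne0\ \Longrightarrow\ s_i(t)u_i(t)<0 .
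\end{equation}
A \emph{solution for $\bd$} is a pair $(\bs,\bu)$ satisfying \eqref{eq:plant} with $(s_i,u_i)\in\mathcal C_i$ for all $i$.

The law is \emph{well posed} for $\B$ if it has the following continuation property. Let $(\bs,\bu)$ be a solution for $\bd$, let $t_0\ge0$, and let $\bd'$ be bounded and equal to $\bd$ on $[0,t_0)$. Then some solution for $\bd'$ equals $(\bs,\bu)$ on $[0,t_0)$.
\end{definition}

The definition includes $u_i=-K_i\tanh(s_i/\phi_i)$ with any gain $K_i\ge0$ generated from time and the history of $s_i$. It excludes ideal sliding, in which $u_i\neq0$ while $s_i=0$. Well-posedness says that solutions continue to exist and do not anticipate the disturbance.

\begin{definition}[Accuracy and gain factor]
A well-posed law is \emph{accurate} if there is $\eps<\infty$ such that $|\bs(t)|\le\eps$ for all $t$ and all solutions with bounded $\bd$. An accurate law has \emph{gain factor} $C\ge0$ if, for some $C_0$, these solutions also satisfy
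\begin{equation}\label{eq:factor}
\|\bu\|_\infty\le C_0+C\|\bd\|_\infty .
\end{equation}
\end{definition}

For the $\tanh$ law, $|u_i|\le K_i$. A lower bound on the gain factor therefore also constrains the switching gains.

\smallskip
\noindent\textbf{Problem Statement:} \textit{Find all constant matrices $\B$ that admit an accurate per-axis law with a finite gain factor. Find the least factor, and find a law that achieves a finite factor without knowing $\B$ or a bound on $\bd$.}
\smallskip

Our sufficiency results also allow the matrix to vary.

\begin{assumption}\label{as:B}
$\B=\B(t,\bs)$ is uniformly continuous and takes values in a compact set $\mathcal B$ of P-matrices. The disturbance $\bd$ is measurable and locally bounded. The controller knows neither $\mathcal B$ nor a bound on $\bd$.
\end{assumption}

We proceed in three steps. Section~\ref{se:suff} analyzes two adaptive laws under Assumption~\ref{as:B}. Section~\ref{se:exact} proves the converse and finds the least factor. Section~\ref{se:att} applies the results to attitude control.

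\section{Adaptive Control for Every P-Matrix}\label{se:suff}
\subsection{A family of beveled cubes}
A P-matrix need not admit a diagonal Lyapunov function. We use instead a cube whose edges and corners are cut off at depths that increase geometrically with their codimension. On each facet, one group of channels has much larger inputs than the rest, and this group pushes inward whatever the ratios within it.

Fix a P-matrix $\B_0$. Let $\sg\in\{-1,0,1\}^m$ be nonzero, with support $S$ of size $n(\sg)$. Apply Lemma~\ref{le:P}(b) to $\diag(\sg_S)(\B_0)_S^\top\diag(\sg_S)$. After restoring the signs, padding with zeros and normalizing, we obtain $\bw_\sigma$ with
\[
\sgn(\bw_\sigma)=\sg,\qquad \|\bw_\sigma\|_1=1,
\]
and $\sigma_i(\B_0^\top\bw_\sigma)_i>0$ for $i\in S$. There are finitely many $\sg$. Hence there are $\mu,\gamma,b>0$ and an open neighborhood $\mathcal N$ of $\B_0$ such that
\begin{equation}\label{eq:weights}
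|(\bw_\sigma)_i|\ge\mu,\quad \sigma_i(\B^\top\bw_\sigma)_i\ge\gamma,\quad |\B|\le b
\end{equation}
for all $\sg$, all $i\in S$ and all $\B\in\mathcal N$.

Cover $\mathcal B$ by finitely many such neighborhoods. Each has its own vectors $\bw_\sigma$, and we take $\mu,\gamma,b$ common to all of them. Since $\|\B^\top\bw_\sigma\|_1\le b$, we have $\gamma\le b$. Set
\[
L=\max\{2/\mu,\,4b/\gamma\}\ge4 .
\]

\begin{lemma}[Separation on a facet]\label{le:bevel}
Fix one neighborhood $\mathcal N$. Let $h>0$ and $a\ge L^{m+1}h$. Suppose that
\begin{equation}\label{eq:bevel}
\bw_\sigma^\top\bx\le a-L^{n(\sg)}h\quad\text{for all }\sg,
\end{equation}
with equality for a particular $\sg$ whose support $S$ has size $n$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\sigma_ix_i>a-L^{n+1}h\ge0$ for all $i\in S$;
\item $\sigma_ix_i\ge a-L^nh$ for some $i\in S$;
\item $|x_j|\le a-L^{n+1}h$ for all $j\notin S$.
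\end{enumerate}
Moreover, let $\bu$ satisfy $\sigma_iu_i\le0$ on $S$ and $|u_j|\le2U/L$ off $S$, where $U=\max_{i\in S}|u_i|$. Then
\begin{equation}\label{eq:inward}
\bw_\sigma^\top\B\bu\le-\gamma U/2\quad\text{for all }\B\in\mathcal N .
\end{equation}
\end{lemma}

\begin{proof}
When $n(\sg)=1$, the vector $\bw_\sigma$ is a signed coordinate vector. Thus \eqref{eq:bevel} gives $|\bx|<a$, and the gaps $y_i=a-\sigma_ix_i$, $i\in S$, are positive. The equality in \eqref{eq:bevel} reads
\[
\sum_{i\in S}|(\bw_\sigma)_i|\,y_i=L^nh .
\]
The weights sum to one, so some $y_i\le L^nh$. This is (ii). Every weight is at least $\mu$, so every $y_i\le L^nh/\mu<L^{n+1}h$. This is (i).

For $j\notin S$, extend $\sg$ by a sign $\sigma_j=\pm1$ with $\sigma_jx_j=|x_j|$. Inequality \eqref{eq:bevel} for the extended vector says that a weighted mean of $a-|x_j|$ and the gaps $y_i$ is at least $L^{n+1}h$. All the $y_i$ are smaller than this number, which forces (iii).

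Finally, by \eqref{eq:weights}, the indices in $S$ contribute at most $-\gamma U$ to $\sum_i(\B^\top\bw_\sigma)_iu_i$. The other indices contribute at most $2bU/L\le\gamma U/2$.
\end{proof}

We will fix $a$ and vary $h$ for the barrier gain, and fix $h$ and vary $a$ for the smooth gain. Both proofs use the following fact. At almost every time, the derivative of a minimum or maximum of finitely many absolutely continuous functions equals the derivative of any function that attains it.

\subsection{Barrier gain}
Let $\eps(t)$ be Lipschitz with $0<\eps(t)\le\bar\eps$, and let $k>0$. Inside the tube $|\bs|<\eps(t)$, set
\begin{equation}\label{eq:barrier}
u_i=-K_i\frac{s_i}{\eps},\qquad K_i=\frac{k\eps}{\eps-|s_i|}.
\end{equation}
Then $K_i=k+|u_i|$. Using different constant multiples of $k$ and $\eps$ on different axes only rescales the columns and rows of $\B$, so such tunings are covered too. Let $D[t_1,t_2]$ denote the essential supremum of $|\bd|+|\dot\eps|$ on $[t_1,t_2]$.

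\begin{theorem}[Guaranteed accuracy without overgrowth]\label{th:barrier}
Consider \eqref{eq:plant} and \eqref{eq:barrier} under Assumption~\ref{as:B}. Every maximal solution with $|\bs(0)|<\eps(0)$ exists for all $t\ge0$ and satisfies $|\bs(t)|<\eps(t)$. There are $C,\tau_0>0$, independent of $k$, $\bd$ and $\bs(0)$, such that
\begin{equation}\label{eq:forget}
\max_iK_i(t)\le C\Big(k+\frac{\bar\eps}{\tau}+D[t-\tau,t]\Big)
\end{equation}
whenever $0<\tau\le\min\{\tau_0,t\}$. For $0<t\le\tau_0$, one also has
\begin{equation}\label{eq:start}
\max_iK_i(t)\le C\big(\max_iK_i(0)+D[0,t]\big).
\end{equation}
\end{theorem}

\begin{proof}
Solutions exist locally in the tube by Carath\'eodory's theorem. We prove the estimates on the interval of existence. The variable $\bx=\bs/\eps$ satisfies $|\bx|<1$ and
\begin{equation}\label{eq:x}
\eps\dot\bx=\B\bu+\bd-\dot\eps\bx .
\end{equation}

\textit{Step 1: Localization.} The finite cover of $\mathcal B$ has a Lebesgue number, and $\B$ is uniformly continuous in $(t,\bx)$. So there is $\rho>0$ such that $\B$ stays in a single neighborhood $\mathcal N$ on $[t_1,t]$ whenever $t-t_1\le\rho$ and
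\begin{equation}\label{eq:local}
|\bx(t')-\bx(t)|\le\rho\quad\text{for all }t'\in[t_1,t].
\end{equation}
Put $\tau_0=\rho$ and fix $0<\tau\le\min\{\tau_0,t\}$. Let $t_1$ be the smallest time in $[t-\tau,t]$ satisfying \eqref{eq:local}. Then either $t_1=t-\tau$ or $|\bx(t_1)-\bx(t)|=\rho$. With the vectors of the corresponding $\mathcal N$, define
\[
h=\min_{\sg}L^{-n(\sg)}\big(1-\bw_\sigma^\top\bx\big).
\]
The signed coordinate vectors give $Lh\le1-|\bx|$, and $\|\bw_\sigma\|_1=1$ gives $1-|\bx|\le L^mh$. Therefore
\begin{equation}\label{eq:Kh}
L^{-m}k/h\le\max_iK_i\le k/h .
\end{equation}

\textit{Step 2: Growth of $h$.} Write $D=D[t-\tau,t]$ and
\[
h_*=\min\Big\{L^{-m-1},\ \frac{\gamma k}{8L^mD}\Big\},
\]
omitting the second entry if $D=0$. Consider a time in $[t_1,t]$ at which $h\le h_*$. Lemma~\ref{le:bevel} applies with $a=1$ and any minimizing $\sg$. By (i), $\sigma_iu_i\le0$ on $S$. Since $|u_i|=k|x_i|/(1-|x_i|)$ and $L^nh\le1/2$, parts (ii) and (iii) give
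\[
U\ge\frac{k}{2L^nh},\qquad |u_j|\le\frac{k}{L^{n+1}h}\le\frac{2U}{L}\quad(j\notin S).
\]
By \eqref{eq:inward}, \eqref{eq:x} and $D\le\gamma k/(8L^mh)$,
\begin{equation}\label{eq:hdot}
\eps\dot h\ge L^{-n}\Big(\frac{\gamma k}{4L^nh}-D\Big)\ge\frac{c_1k}{h},
\qquad c_1=\frac{\gamma}{8L^{2m}} .
\end{equation}
Also, $\eps|\dot\bx|\le bk/h+D\le2bk/h$. Hence
\begin{equation}\label{eq:path}
\dot h\ge\frac{c_1}{2b}|\dot\bx| .
\end{equation}

\textit{Step 3: Integration.} By \eqref{eq:hdot}, $h$ cannot cross $h_*$ downward. Thus either $h(t)\ge h_*$, or $h<h_*$ throughout $[t_1,t]$. In the second case, integrate \eqref{eq:hdot} if $t_1=t-\tau$, and integrate \eqref{eq:path} otherwise. In every case,
\begin{equation}\label{eq:hlow}
h(t)\ge\min\Big\{h_*,\ \frac{c_1\rho}{2b},\ \sqrt{\frac{2c_1k\tau}{\bar\eps}}\Big\}.
\end{equation}
Together with \eqref{eq:Kh} and $\sqrt{k\bar\eps/\tau}\le k+\bar\eps/\tau$, this proves \eqref{eq:forget}.

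For $t\le\tau_0$, take $\tau=t$. The last entry of \eqref{eq:hlow} arises only when $t_1=0$ and $h$ increases on $[0,t]$, so it can be replaced by $h(0)$. Then \eqref{eq:Kh} and $k\le K_i(0)$ give \eqref{eq:start}.

The gains are therefore bounded on bounded time intervals. This keeps $|\bx|$ away from one on such intervals, so maximal solutions are global.
\end{proof}

By \eqref{eq:forget}, a gust of any size leaves the gain bound $\tau$ time units after it ends. No positive lower bound on $\eps(t)$ was used. Choosing $\eps(t)\to0$ thus gives $\bs(t)\to\mathbf0$ with bounded gains for every bounded disturbance.

\subsection{Smooth gain}
The barrier law is undefined if noise carries a measurement out of the tube. A steep but finite gain avoids this problem, at the price of a logarithm in the error bound. Let $\hat s_i$ be a measurable measurement with $|\hat s_i-s_i|\le N$. For $k,\phi>0$, set
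\begin{equation}\label{eq:smooth}
u_i=-K_i\tanh(\hat s_i/\phi),\qquad K_i=k\cosh(\hat s_i/\phi).
\end{equation}

\begin{theorem}[Global bound under noise]\label{th:smooth}
Consider \eqref{eq:plant} and \eqref{eq:smooth} under Assumption~\ref{as:B}, with $\B=\B(t)$. Solutions from every initial state exist for all $t\ge0$. There are $C,\tau_0>0$, depending only on $\B(\cdot)$, such that for $0<\tau\le\min\{\tau_0,t\}$,
\begin{align}
|\bs(t)|&\le C(\phi+N)+\phi\ln\Big(1+\frac{D+\phi/\tau}{k}\Big),\label{eq:log}\\
K_i(t)&\le e^{C+(C+1)N/\phi}\,(k+D+\phi/\tau).\label{eq:Ksmooth}
\end{align}
Here $D$ is the essential supremum of $|\bd|$ on $[t-\tau,t]$.
\end{theorem}

\begin{proof}
Choose $\tau_0$ so that $\B$ stays in one neighborhood $\mathcal N$ on every interval of that length. On $[t-\tau,t]$, put $h=\phi+N$ and $a_0=L^{m+1}h+N$, and define
\[
a=\max_{\sg}\big(\bw_\sigma^\top\bs+L^{n(\sg)}h\big),\qquad \zeta=\frac{a-a_0}{\phi}.
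\]
Note that $|\bs|\le a$ and $u_i=-k\sinh(\hat s_i/\phi)$.

Suppose that $\zeta\ge0$, and apply Lemma~\ref{le:bevel} to $\bs$ and a maximizing $\sg$. Part (i) gives $\sigma_is_i>N$ on $S$, so $\sigma_iu_i\le0$ there. Parts (ii) and (iii) give
\begin{align*}
U&\ge k\sinh\frac{a-L^nh-N}{\phi}\ge k\sinh\zeta,\\
|u_j|&\le k\sinh\frac{a-L^{n+1}h+N}{\phi}\qquad(j\notin S).
\end{align*}
The two fractions differ by $(L^n(L-1)h-2N)/\phi\ge L$. Since $\sinh(y-L)\le e^{-L}\sinh y$, we have $|u_j|\le e^{-L}U\le2U/L$. Now \eqref{eq:inward} yields
\[
\phi\dot\zeta\le-\frac{\gamma k}{2}\sinh\zeta+D\le-\frac{\gamma k}{4}(e^\zeta-1)+D .
\]
Whenever $e^\zeta\ge2+8D/(\gamma k)$, it follows that
\[
\frac{d}{dt}e^{-\zeta}\ge\frac{\gamma k}{8\phi}.
\]
Thus $\zeta$ decreases above this threshold, which excludes finite escape. Integration gives
\[
e^{\zeta(t)}\le\max\Big\{2+\frac{8D}{\gamma k},\ \frac{8\phi}{\gamma k\tau}\Big\}.
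\]
With $|\bs|\le a_0+\phi\zeta$, this proves \eqref{eq:log}. Then \eqref{eq:Ksmooth} follows from $K_i\le ke^{(|\bs|+N)/\phi}$.
\end{proof}

\section{The Exact Limit of Per-Axis Adaptation}\label{se:exact}
In this section $\B$ is constant. The converse rests on a splicing property. Take the pair $(s_i,u_i)$ from a different solution for each $i$. The combined signals form a solution for $\bd=\dot\bs-\B\bu$, because no channel sees the others. A disturbance can therefore bring all channels to their worst positions at the same moment, whatever their internal states.

\begin{lemma}[Reaching a worst corner]\label{le:corner}
Let a per-axis law be accurate for $\B$. Let $\bw\in\mathbb R^m$ and $\sg\in\{-1,1\}^m$ satisfy $\sigma_iw_i\ge0$ for all $i$. Then there is $r>0$ with the following property. For every $\beta>0$ there are times $t_0<t_1$ such that, for each sufficiently large $D$, some solution satisfies:
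\begin{enumerate}[label=(\roman*)]
\item $\|\bd\|_\infty=D$, and $\bd=D\sg$ on $[t_0,\infty)$;
\item $\sigma_is_i(t_0)\ge r$ for all $i$;
\item $\bw^\top(\bs(t)-\bs(t_0))<\beta$ for $t\in[t_0,t_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Well-posedness with $t_0=0$ provides a solution for every bounded $\bd$. The matrix $\B$ is nonsingular, since otherwise a constant disturbance outside its range would make $\bs$ unbounded.

Fix $i$ and a bounded open time interval $I$ of length $|I|$. Let $\mathbf e_i$ be the $i$th coordinate vector. Under the constant disturbance $\bd=A\sigma_i\B\mathbf e_i$, we have $(\B^{-1}\dot\bs)_i=u_i+A\sigma_i$. Accuracy gives
\[
\int_I\sigma_iu_i\,dt\le2\eps|\B^{-1}|-A|I|,
\]
which is negative for large $A$. By \eqref{eq:sign}, $\sigma_is_i$ is positive somewhere in $I$. It is then bounded below by a positive number on an open subinterval. Repeat this for $i=1,\dots,m$ on nested intervals. We obtain an open interval $I$, a number $r>0$ and solutions $(\bs^{(i)},\bu^{(i)})$ with $\sigma_is_i^{(i)}\ge r$ on $I$.

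Let $\Phi$ be the supremum of $\bw^\top\bs(t)$ over all $t\in I$ and all solutions with bounded disturbance. It is finite by accuracy. Choose such a solution and $t_0\in I$ with $\bw^\top\bs(t_0)>\Phi-\beta$. For each $i$ with $\sigma_is_i(t_0)<r$, replace channel $i$ by $(s_i^{(i)},u_i^{(i)})$. Since $\sigma_iw_i\ge0$, this does not decrease $\bw^\top\bs(t_0)$.

The spliced solution satisfies (ii), and its disturbance has some bound $D_0$ on $[0,t_0)$. For $D\ge D_0$, use well-posedness to continue it with $\bd=D\sg$. This gives (i). For any $t_1\in I$ with $t_1>t_0$, the definition of $\Phi$ gives (iii).
\end{proof}

The optimal factor is attained by the limit of \eqref{eq:barrier} as $k\to0$ with constant $\eps$. We call it the \emph{wall law}:
\begin{equation}\label{eq:wall}
|s_i|\le\eps,\qquad s_iu_i\le0,\qquad u_i=0\ \text{ if }|s_i|<\eps .
\end{equation}
It is a set-valued idealization, and we do not claim that its solutions are unique.

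\begin{theorem}[Exact criterion and least gain factor]\label{th:exact}
Let $\B$ be a real $m\times m$ matrix.
\begin{enumerate}[label=(\alph*)]
\item An accurate per-axis law with a finite gain factor exists if and only if $\B$ is a P-matrix. In that case \eqref{eq:barrier} is such a law for all constants $k,\eps>0$.
\item For a P-matrix, the least gain factor is $\kappa(\B)$. The wall law attains it for every $\eps>0$, with $C_0=0$.
\item If $\B$ has a negative principal minor and no zero entry, no per-axis law is accurate, however large its inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in (a) follows from Theorem~\ref{th:barrier}. The rest of the proof has four steps. For $\bw\ne\mathbf0$, define
\[
p(\bw)=\sum_i\max\{0,\ \sgn(w_i)(\B^\top\bw)_i\}.
\]
Choose $\sigma_i=\sgn(w_i)$ when $w_i\ne0$. When $w_i=0$, choose $\sigma_i=\pm1$ so that $\sigma_i(\B^\top\bw)_i\le0$. While $\bs$ lies in the open orthant with signs $\sg$, condition \eqref{eq:sign} gives $u_i=-\sigma_i|u_i|$. If also $\bd=D\sg$,\begin{equation}\label{eq:drift}
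\bw^\top\dot\bs=D\|\bw\|_1-\sum_i\sigma_i(\B^\top\bw)_i|u_i| .
\end{equation}

\textit{Step 1: Every gain factor $C$ satisfies}
\begin{equation}\label{eq:dual}
\|\bw\|_1\le C\,p(\bw)\quad\text{for all }\bw\ne\mathbf0 .
\end{equation}
Suppose instead that $g=\|\bw\|_1-Cp(\bw)>0$. Put $\nu=1+(C+1)|\B|$. Take $r$ from Lemma~\ref{le:corner}, and apply the lemma with $\beta=gr/(2\nu)$.

For $D\ge C_0$, \eqref{eq:factor} gives $|\dot\bs|\le\nu D$. Thus $\bs$ remains in the orthant on $[t_0,t_0+r/(\nu D))$. For large $D$, this interval ends before $t_1$. On it, \eqref{eq:drift} gives
\[
\bw^\top\dot\bs\ge gD-C_0p(\bw)\ge gD/2
\]
for large $D$. So $\bw^\top\bs$ increases by at least $\beta$, contradicting Lemma~\ref{le:corner}(iii).

\textit{Step 2: Necessity and the lower bound.} If $\B$ is not a P-matrix, Lemma~\ref{le:P}(a) applied to $\B^\top$ gives $\bw\ne\mathbf0$ with $p(\bw)=0$. No finite $C$ satisfies \eqref{eq:dual}, which completes (a).

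If $\B$ is a P-matrix, take $S$ attaining \eqref{eq:kappa}. Let $\bw_S^\top$ be a row of $(\B_S)^{-1}$ with the largest absolute sum, and set $w_i=0$ off $S$. Then $\|\bw\|_1=\kappa(\B)$. Also, $(\B^\top\bw)_S$ is a coordinate vector, so $p(\bw)\le1$. Hence $C\ge\kappa(\B)$.

\textit{Step 3: Attainment.} We first show that the wall law is well posed. Its conditions are pointwise in time, so it suffices to find a solution for bounded $\bd$ from any $\bs_0$ with $|\bs_0|\le\eps$.

For $0<k<1$, run \eqref{eq:barrier} from $(1-k)\bs_0$. Its initial gains are at most one. By \eqref{eq:forget} and \eqref{eq:start}, its inputs are bounded uniformly in $k$ and $t$. Along a sequence $k\to0$, the states converge locally uniformly and the inputs converge weak-$*$ in $L^\infty$. The limit satisfies \eqref{eq:plant} and $|\bs|\le\eps$.

On a compact interval where the limit has $s_i>-\eps$, the positive parts of the $i$th approximating inputs tend uniformly to zero. So $u_i\le0$ there. Likewise, $u_i\ge0$ wherever $s_i<\eps$. The limit therefore satisfies \eqref{eq:wall}.

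Now take any solution of the wall law, and let $S=\{i:|s_i(t)|=\eps\}$. At a time of differentiability, $\dot\bs_S=\mathbf0$, because these coordinates are at an extremum. The inputs vanish off $S$. Thus either $\bu=\mathbf0$ or $\B_S\bu_S=-\bd_S$. In both cases $|\bu(t)|\le\kappa(\B)|\bd(t)|$, which proves (b).

\textit{Step 4: A negative minor.} If $\det\B_S<0$, then $\B_S^\top$ has a negative real eigenvalue. Its eigenvector, padded with zeros, gives $\bw\neq\mathbf0$ with $w_i(\B^\top\bw)_i<0$ wherever $w_i\ne0$. Since $\B$ has no zero entry, a small perturbation within the support of $\bw$ makes every $(\B^\top\bw)_j$ nonzero. Then $\sigma_i(\B^\top\bw)_i\le-c$ for all $i$ and some $c>0$.

With $c'=\min\{\|\bw\|_1,c/|\B|\}$, equation \eqref{eq:drift} gives, inside the orthant,
\begin{equation}\label{eq:neg}
\bw^\top\dot\bs\ge D\|\bw\|_1+c|\bu|\ge c'|\dot\bs| .
\end{equation}
Suppose that a law is accurate, and apply Lemma~\ref{le:corner} with $\beta=c'r$. Consider the interval of length $\beta/(D\|\bw\|_1)$ starting at $t_0$. If $\bs$ leaves the orthant during this interval, it first travels a distance of at least $r$, so $\bw^\top\bs$ gains at least $\beta$. If it stays, the first inequality in \eqref{eq:neg} gives the same gain. For large $D$, both cases contradict Lemma~\ref{le:corner}(iii).
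\end{proof}

Holding $\bs=\mathbf0$ requires $\bu=-\B^{-1}\bd$, with factor $|\B^{-1}|$. The ratio $\kappa(\B)/|\B^{-1}|$ is thus the exact price of the per-axis structure.

\section{Attitude Control}\label{se:att}
We apply \eqref{eq:barrier} to \eqref{eq:body} with constant $\eps$ and any $k>0$.

\begin{assumption}\label{as:ref}
The desired attitude is $C^2$, with bounded first and second derivatives in the representation used. The disturbance $\bd_\alpha$ is measurable and bounded. Its bound, $\J$ and $\M$ are unknown.
\end{assumption}

Let $\La$ be positive diagonal with smallest entry $\lambda$. For Euler angles, set $\et_e=\et-\et_d$ and
\begin{equation}\label{eq:zE}
\bz=\dot\et_e+\La\et_e .
\end{equation}
For quaternions, let $(q_w,\mathbf v)$ be a continuous lift of the error rotation $\mathbf R_e=\mathbf R_d^\top\mathbf R$. Let $\om_e=\om-\mathbf R_e^\top\om_d$, where $\om_d$ is expressed in the desired frame. Set
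\begin{equation}\label{eq:zQ}
\bz=\om_e+\varrho\La\mathbf v,
\end{equation}
with $\varrho=\pm1$ chosen so that $\varrho q_w(0)\ge0$. This is the surface of \cite{lopez,source}, except that we hold the initial sign, so $\bz$ never jumps. The lifted error angle $\vartheta=2\arccos(\varrho q_w)$ starts in $[0,\pi]$.

In both cases we remove the reaching phase with the standard offset
\[
\bs=\bz-e^{-t/T}\bz(0),\qquad T>0 .
\]

\begin{theorem}[Per-axis attitude tracking]\label{th:att}
Let Assumption~\ref{as:ref} hold. In each case below, the solution is global, $|\bs|<\eps$, and the gains are bounded and obey \eqref{eq:forget} with $\bd=\dot\bs-\B\bu$.

(a) Use \eqref{eq:zQ}, and let $\B=\J^{-1}\M$ be a P-matrix. This holds for every inertia if $\M$ is positive diagonal. For any initial attitude and rate, and any $0<\delta<\pi/2$, choose
\[
\sqrt3\,\eps<\lambda\sin(\delta/2),\qquad T\|\bz(0)\|_2\le\delta .
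\]
Then $\vartheta(t)\le\max\{\vartheta(0),\delta\}+\delta$ for all $t$, and $\vartheta(t)\le\delta$ for all large $t$.

(b) Use \eqref{eq:zE}, and choose $\eps/\lambda+T|\bz(0)|\le\delta$. Put $\et^\circ(t)=\et_d(t)+e^{-\La t}\et_e(0)$. Suppose that all points within $\delta$ of this path have roll and pitch in a compact set on which $|\theta|<\pi/2$ and $\B=\bH\J^{-1}\M$ is a P-matrix. Then $|\et(t)-\et^\circ(t)|\le\delta$ for all $t$. If $\J^{-1}\M$ is positive diagonal, the P-matrix condition is exactly $\cos\varphi>0$.
\end{theorem}

\begin{proof}
Work on the maximal interval on which the solution is defined and $|\bs|<\eps$. There $|\bz|\le\eps+e^{-t/T}|\bz(0)|$.

In case (a), \eqref{eq:zQ} bounds $\om_e$ and hence $\om$. Consequently $\dot{\mathbf v}$, $\om\times\J\om$ and the derivative of $\mathbf R_e^\top\om_d$ are bounded. So $\bd$ is bounded, and $\B$ is constant.

In case (b), integration of \eqref{eq:zE} gives
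\[
|\et-\et^\circ|=\Big|\int_0^te^{-\La(t-t')}\bz(t')\,dt'\Big|\le\frac\eps\lambda+T|\bz(0)|\le\delta .
\]
Roll and pitch therefore remain in the stated compact set. It follows that $\dot\et$, $\om$ and $\dot\bH$ are bounded. So $\bd$ is bounded, and $\B$ is Lipschitz in time with values in a compact set of P-matrices.

The estimates of Theorem~\ref{th:barrier} use only the signals up to the current time, so they apply in both cases. They bound the gains, which keeps $\bs$ away from the edge of the tube. The solution is therefore global.

It remains to bound the angle in (a). For $0<\vartheta<2\pi$, write $\varrho\mathbf v=\sin(\vartheta/2)\mathbf n$ with $\|\mathbf n\|_2=1$. The kinematic equation $\dot q_w=-\mathbf v^\top\om_e/2$ gives
\[
\dot\vartheta=\mathbf n^\top\om_e\le-\lambda\sin(\vartheta/2)+\sqrt3\,\eps+e^{-t/T}\|\bz(0)\|_2 .
\]
On $[\delta,2\pi-\delta]$, the first two terms sum to at most a negative constant. The last term has total integral at most $\delta$ and tends to zero. Since $\vartheta(0)\le\pi$ and $\pi+\delta<2\pi-\delta$, both claims follow.

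Finally, every principal minor of \eqref{eq:H} is one of $1$, $\cos\varphi$, $\cos\varphi\sec\theta$ and $\sec\theta$, and $H_{22}=\cos\varphi$. This proves the last claim in (b).
\end{proof}

Theorem~\ref{th:exact} shows that this envelope is sharp for the frozen-attitude model with $\J^{-1}\M$ positive diagonal. When $\cos\varphi\le0$, no per-axis law for that model has a finite gain factor. When $\cos\varphi>0$ and $\M=\J$, inverting the principal submatrices of \eqref{eq:H} gives the least factor
\begin{equation*}
\begin{split}
\kappa(\bH)=\max\{&\sec\varphi,\ 1+|\tan\varphi\tan\theta|,\ 1+|\sin\theta|,\\
&\cos\varphi+|\sin\varphi|\cos\theta,\\
&|\sin\varphi|+\cos\varphi\cos\theta\}.
\end{split}
\end{equation*}
This is below $1.5$ for $|\varphi|,|\theta|\le0.5$ rad. At the amplitude tested in \cite{source}, pairing each Euler angle with one torque is therefore not an obstruction in itself. That experiment used fixed gains, a different sliding variable and physical actuators, so our results do not predict its outcome.

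\section{Comparison with Benchmark Laws}
The following example shows that ordinary reaching laws cannot replace the steep gains of Section~\ref{se:suff}. Let
\[
\B_c=\begin{bmatrix}1&0&c\\c&1&0\\0&c&1\end{bmatrix},\qquad c>0 .
\]
Its proper principal minors equal one and its determinant is $1+c^3$. Theorems~\ref{th:barrier} and \ref{th:smooth} thus apply for every $c$. For $c>2$, two eigenvalues have real part $1-c/2<0$, so $\B_c$ is not diagonally stable.

\begin{proposition}
Fix $\alpha\ge0$ and $k_1,k_2,k_3>0$. There is a $3\times3$ P-matrix for which the law $u_i=-k_i|s_i|^\alpha\sgn(s_i)$ has no ultimate bound common to all initial states, even with $\bd=\mathbf0$.
\end{proposition}

\begin{proof}
By scaling the columns of $\B_c$, we may assume $k_i=1$.

For $\alpha=0$, take $c=3$. The polygon through $(0,2,-1)$, $(1,0,-2)$, $(2,-1,0)$ and $(0,-2,1)$ is a solution when each side takes time $1/2$. Odd symmetry closes it into a periodic orbit, and scaling gives such orbits of every size.

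For $\alpha>0$, put $f_i=|s_i|^\alpha\sgn(s_i)$, $E=\sum_i|s_i|^{\alpha+1}$ and $Q=-(s_1s_2+s_2s_3+s_3s_1)$. With indices modulo three,
\[
\dot Q=\sum_if_i(s_{i-1}+s_{i+1})+c\sum_if_i(s_i+s_{i-1}).
\]
By H\"older's inequality, the first sum is at least $-2E$ and the second is nonnegative. The second vanishes only if $s_{i-1}=-s_i$ for all $i$, which forces $\bs=\mathbf0$. By homogeneity, it is at least $c_\alpha E$ for some $c_\alpha>0$. Taking $c=3/c_\alpha$ gives $\dot Q\ge E$. If $Q(0)>0$, then $E$ stays bounded away from zero, so the solution is unbounded.
\end{proof}

\section{Conclusion}
For a constant input matrix, per-axis adaptation can combine a disturbance-independent error bound with proportional inputs exactly when all principal minors are positive. The condition does not depend on the tuning, and for three axes it consists of seven inequalities. When it holds, a memoryless barrier gain is enough. When it fails, no memory or model knowledge within the class of Definition~\ref{de:law} can meet both requirements.

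The analysis does not cover actuator lag, saturation, sampling or the underactuated position loop. The constants in Theorems~\ref{th:barrier} and \ref{th:smooth} are not optimized and grow rapidly with $m$. We have not determined whether a continuous feedback can approach the ideal factor $\kappa(\B)$ in peak value.

\end{document}
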